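# Convex estimation of Gaussian Markov transition models and error bounds for relaxation rates without mixing assumptions

Claude

*Autonomous unpublished manuscript*

Gaussian Markov transition models (GMTMs) describe reversible molecular kinetics by a Gaussian mixture for the symmetrized transition density, normalized by its spectral radius. We show that their maximum likelihood estimation is a convex problem once the endpoint factor of the likelihood is omitted and the number of components is left free. For a finite set of m basis functions, an expectation-maximization algorithm is within 2 log m/T of the optimal log-likelihood per transition after T iterations. Convex duality then gives a finite-sample error bound for every reversible Markov process with a square integrable symmetrized density. The bound depends on the complexity and approximation error of the model class and on the initial distribution, but not on the mixing time. It implies that every sufficiently sampled rate of the fitted model matches a true rate with small relative error, and conversely, even when the trajectory has not equilibrated. For Brownian dynamics in a confining analytic potential of polynomial growth, in fixed dimension, the squared relative error is the inverse effective number of observed transitions, up to powers of the inverse temperature and of the logarithm of the trajectory length.

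## I. INTRODUCTION

The rates of slow conformational changes are among the main outputs of molecular dynamics (MD) simulation. They are usually computed as eigenvalues of a propagator estimated in a prescribed basis, either the indicator functions of a Markov state model (MSM) [1] or the smooth functions of the variational approach [2]. Wu and Noé [3] proposed to let the likelihood choose the basis. Their GMTMs fit a Gaussian mixture to the symmetrized transition density and gave accurate timescales with few components. Two questions were left open: whether the likelihood can be optimized globally, and when the fitted timescales can be trusted.

The second question is difficult because one rarely knows whether a simulation has equilibrated. For finite reversible chains, the spectral gap can be estimated with small relative error from a trajectory longer than the relaxation time divided by the smallest stationary probability, up to logarithms [4,5]. For continuous state spaces, the bounds of Refs. 6 and 7 rely on equilibrium sampling. These results give no information about a process that was observed a thousand times inside a basin that was never left. Transition probabilities can be estimated without mixing assumptions [8,9], but such estimates do not by themselves control the small rates of a metastable system.

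In this paper we answer both questions using one observation: the spectral radius of a symmetric nonnegative kernel is a norm. This makes the estimation convex and leads to a globally convergent expectation-maximization (EM) algorithm (Theorem 2). The dual variable is the square root of a density, and the dual problem stays well conditioned however metastable the data are. From this we derive our main result, an error bound that contains no mixing time (Theorem 3). A perturbation inequality (Theorem 1) converts it into bounds for rates and eigenfunctions. When the approximation error is negligible, they read

$$\text{relative error of a rate}\ \lesssim\ \sqrt{\frac{\text{model complexity}+\text{initial free energy}}{\text{effective number of transitions of that process}}}.$$

Undiscovered states and slower processes do not enter the right-hand side. To our knowledge this is new even for finite chains. We also show that pseudo-counts exclude spurious slow eigenvalues under a separation of timescales (Theorem 4), and we bound the complexity and approximation error for Brownian dynamics (Theorem 5).

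Several ingredients have precedents. Convexity has been used for reversible MSMs [10]. For mixtures with independent data, the convex formulation [11], the entropy argument for EM [12], the use of bounded likelihood ratios in convex models [13], and entropy bounds for Gaussian mixtures [14] are classical. Our concentration step is a finite-sample form of the Donsker–Varadhan upper bound [15], and is related in spirit to locally stationary distributions [16]. The geometric mean of two kernels was used to compare Markov chains in Ref. 17. Matrix scaling [18] occurs in our M-step, whereas the Sinkhorn EM algorithm [19] uses it in the E-step for a different purpose.

## II. SYMMETRIZED PROPAGATORS AND THEIR SPECTRAL STABILITY

A *kernel* is a symmetric, nonnegative, square integrable function k(x,y) on ℝ^d×ℝ^d. We write ‖k‖ for the norm of its integral operator on L², which equals its spectral radius. For functions of one variable, ‖·‖ is the L² norm. An *amplitude* is a function ψ ≥ 0 with ‖ψ‖ = 1. Put

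$$k[\psi]=\iint\psi(x)k(x,y)\psi(y)\,dx\,dy,\qquad h(k,k')=(\sqrt k-\sqrt{k'})^2 .$$

Products and square roots of kernels are pointwise. The norm ‖k‖ is the supremum of k[ψ] over amplitudes. It is monotone in k, and the Cauchy–Schwarz inequality gives $\|\sqrt{kk'}\|^2\le\|k\|\|k'\|$. By Jentzsch's theorem, a strictly positive kernel has a simple top eigenvalue with a positive eigenfunction, which we call its *Perron amplitude*.

Consider a Markov process with transition density p at lag time τ, reversible with respect to a density π > 0. Let φ = √π. We assume throughout that

$$s(x,y)=\phi(x)\,p(x,y)/\phi(y)$$

is square integrable. It is then a kernel of norm 1, and its operator S satisfies Sφ = φ and

$$\langle\phi f,(I-S)\phi f\rangle=\tfrac12\iint\phi(x)s(x,y)\phi(y)\,(f(x)-f(y))^2\,dx\,dy. \tag{1}$$

A *mode* is a unit eigenfunction. Its *rate* is γ = 1−λ, where λ is the eigenvalue. For a slow process with implied timescale t, we have γ ≈ τ/t.

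For a kernel k with ‖k‖ ≤ 1 and an amplitude ψ, define the discrepancy

$$\Lambda(k,\psi)=1-\sqrt{sk}\,[\psi]=\tfrac12\big\{(1-s[\psi])+(1-k[\psi])+h(s,k)[\psi]\big\}. \tag{2}$$

All three terms are nonnegative. A small discrepancy means that ψ is nearly invariant under both operators and that the kernels are close where ψ is concentrated. It does not require ψ² to be close to π.

**Theorem 1.** *Let ŝ be a kernel with ‖ŝ‖ ≤ 1 and operator Ŝ. Let $\hat\phi$ be an amplitude, and let $\Lambda\ge\Lambda(\hat s,\hat\phi)$.*

*(a) If $|u|\le\hat\phi$, then $\|(S^n-\hat S^n)u\|^2\le32n\Lambda$ for all n ≥ 1.*

*(b) For a mode u of either operator with rate γ > 0, put*

$$e(u)=\inf_{M>0}\Big\{12M\sqrt{\Lambda/\gamma}+2\big\|(|u|-M\hat\phi)_+\big\|\Big\}. \tag{3}$$

*Let u₁,…,uₙ be orthonormal modes of one operator, with positive rates γ(uᵢ) and $\sum_i e(u_i)^2<\zeta^2$. Then the other operator has n orthonormal modes whose rates γᵢ′ satisfy*

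$$|\gamma(u_i)-\gamma_i'|\le\zeta\,(\gamma(u_i)+\gamma_i'). \tag{4}$$

*Moreover, uᵢ is within distance e(uᵢ)/ζ of the closed span of all modes of the other operator whose rates satisfy (4).*

*Proof.* (a) First let n = 1. Put v = (S−Ŝ)u and $z=(S+\hat S)\hat\phi$. Then |v| ≤ z, and Cauchy–Schwarz gives

$$v(x)^2\le2z(x)\int h(s,\hat s)(x,y)\hat\phi(y)\,dy.$$

The integral of v² over $\{z\le4\hat\phi\}$ is therefore at most $8h(s,\hat s)[\hat\phi]$. On the complement, $|v|\le2(z-2\hat\phi)$. Since $\|S\hat\phi-\hat\phi\|^2\le2(1-s[\hat\phi])$, and likewise for Ŝ, this part contributes at most $16(2-s[\hat\phi]-\hat s[\hat\phi])$. By (2), ‖v‖² ≤ 32Λ.

For general n, let A be the operator with kernel $\sqrt{s\hat s}$. By Cauchy–Schwarz, the geometric mean of the kernels of Sⁿ and Ŝⁿ dominates the kernel of Aⁿ. Since ‖A‖ ≤ 1 and 1−xⁿ ≤ n(1−x) on [−1,1], the discrepancy between the two n-step kernels is at most nΛ. Apply the case n = 1 to them.

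(b) Put

$$R=\gamma(\gamma+I-S)^{-1}=\sum_{n\ge0}\gamma(1+\gamma)^{-n-1}S^n,$$

and define $\hat R$ likewise. The weights form a probability distribution with mean 1/γ. Hence (a) gives $\|(R-\hat R)v\|\le M\sqrt{32\Lambda/\gamma}$ whenever $|v|\le M\hat\phi$. Also $\|R-\hat R\|\le1$, because both operators lie between 0 and I. Clipping u at $\pm M\hat\phi$ shows that $2\|(R-\hat R)u\|\le e(u)$.

Suppose u is a mode of Ŝ; the other case is identical. Then $\hat Ru=u/2$, so ‖(2R−I)u‖ ≤ e(u). The eigenvalues of 2R−I are (γ−γ′)/(γ+γ′), which proves the last assertion.

Now fix an orthonormal eigenbasis of S, and let Nᵢ consist of its members that satisfy (4) for uᵢ. For any index set J, the projection onto the span of $\bigcup_{i\in J}N_i$ is injective on the span of {uᵢ : i∈J}, since $\sum_i e(u_i)^2/\zeta^2<1$. This union therefore has at least |J| members, and Hall's marriage theorem provides distinct representatives. □

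## III. MARKOV TRANSITION MODELS OF UNRESTRICTED ORDER

### A. Model definition

A *dictionary* is a family of strictly positive functions χ_a ∈ L², indexed by a compact metric space, such that a ↦ χ_a is continuous both pointwise and in L². The model cone 𝒞 consists of the kernels

$$k=\int G_{ab}\,W(da,db),\qquad G_{ab}(x,y)=\tfrac12\big(\chi_a(x)\chi_b(y)+\chi_b(x)\chi_a(y)\big),$$

where W is a finite symmetric nonnegative measure. A *model* is an element of 𝒞 with norm 1.

Our main example is the dictionary 𝒢(R,σ) of all Gaussian densities with mean in [−R,R]^d and covariance σ²I ⪯ Σ ⪯ R²I. Its models with finitely supported W are GMTMs in the sense of Ref. 3, of arbitrary order.

### B. Approximation error and complexity

The true kernel need not belong to 𝒞. We fix any s′ ∈ 𝒞, independently of the data, and put

$$\epsilon^2=\|h(s,s')\|\le\|s-s'\|_{L^2}. \tag{5}$$

For every s, truncation and Gaussian smoothing show that ε can be made arbitrarily small by taking R large and σ small.

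Let K ≥ 2 be the number of observed transitions. A *bracket* is a set {k : k₋ ≤ k ≤ k₊} with ‖k₊−k₋‖ ≤ K⁻². The *complexity* D is the logarithm of the number of brackets needed to cover {k∈𝒞 : ‖k‖ ≤ 1}.

**Lemma 1.** *For a dictionary of m functions, D ≤ 2m² log(Km). For a dictionary contained in 𝒢(R,σ), with R ≥ 2σ,*

$$D\le C_d\,(R/\sigma)^{2d}\log^{2d+1}(KR/\sigma).$$

*Proof.* See Appendix C. □

## IV. ESTIMATION METHODS

### A. Convexity of the likelihood

Given a trajectory x₀,…,x_K, write $\mathbb E_Kf=K^{-1}\sum_{t=1}^Kf(x_{t-1},x_t)$. A model k with Perron amplitude φ_k has conditional likelihood

$$\frac{\phi_k(x_K)}{\phi_k(x_0)}\prod_{t=1}^Kk(x_{t-1},x_t).$$

We omit the endpoint ratio and maximize

$$\mathcal L(k)=\mathbb E_K\log k-\log\|k\|. \tag{6}$$

Below, "maximum likelihood" always refers to (6). Optimizing over the scale of k shows that this is equivalent to maximizing the concave function $\mathbb E_K\log k-\|k\|+1$ over the convex cone 𝒞.

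**Proposition 1.** *A maximum likelihood model exists. A model $s_*$ with Perron amplitude $\phi_*$ is a maximizer if and only if*

$$\mathbb E_K(k/s_*)\le k[\phi_*]\qquad\text{for all }k\in\mathcal C. \tag{7}$$

*Proof.* For a fixed positive amplitude ψ, we have $\inf_a\langle\chi_a,\psi\rangle>0$. Hence ‖k‖ ≤ 1 bounds the mass of W. Weak convergence of W implies pointwise and L² convergence of k, so a maximizer exists by compactness.

The top eigenvalue of $s_*$ is simple, so the derivative of $\|s_*+tk\|$ at t = 0 is $k[\phi_*]$. This gives (7). Conversely, (7) and Jensen's inequality give $\mathbb E_K\log(k/s_*)\le\log k[\phi_*]\le\log\|k\|$. □

Fix a maximizer, with weights $W^*$ and value $\mathcal L_*$. Define the probability measure

$$q^*(da,db)=\langle\chi_a,\phi_*\rangle\langle\chi_b,\phi_*\rangle\,W^*(da,db).$$

For a bounded symmetric function ϑ(a,b), let $s_\vartheta=\int\vartheta\,G_{ab}\,dW^*$. Applying (7) to $\|\vartheta\|_\infty s_*\pm s_\vartheta$ gives

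$$\mathbb E_K(s_\vartheta/s_*)=\int\vartheta\,dq^*. \tag{8}$$

Since $\phi_*$ is an eigenfunction with eigenvalue 1, every amplitude ψ satisfies

$$\int\frac{\langle\chi_a,\psi\rangle}{\langle\chi_a,\phi_*\rangle}\,dq^*=\langle\psi,\phi_*\rangle. \tag{9}$$

We measure the optimization error of a model ŝ with Perron amplitude $\hat\phi$ by

$$\Xi(\hat s)=\mathcal L_*-\mathcal L(\hat s)+\|\hat\phi-\phi_*\|^2 .$$

### B. A globally convergent EM algorithm

Let the dictionary consist of m functions, with overlap matrix $B_{ab}=\langle\chi_a,\chi_b\rangle$.

---

ALGORITHM I. EM for a finite dictionary.

1: (**Initialization**) Set $q_{ab}=m^{-2}$.

2: (**M-step**) Put $n_a=\sum_bq_{ab}$ and find the positive vector v with $v_a(Bv)_a=n_a$. Set

$$\alpha=Bv,\qquad W_{ab}=\frac{q_{ab}}{\alpha_a\alpha_b},\qquad s_q=\sum_{a,b}W_{ab}G_{ab},\qquad\phi_q=\sum_av_a\chi_a .$$

3: (**E-step**) Compute $q^+_{ab}=\mathbb E_K(W_{ab}G_{ab}/s_q)$.

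4: Replace q by q⁺ and return to step 2.

---

Step 2 is a symmetric matrix scaling. Its solution is the unique minimizer of the strictly convex function $\frac12v^\top Bv-\sum_an_a\log v_a$. Substitution shows that φ_q is a positive unit eigenfunction of s_q with eigenvalue 1. Thus s_q is a model, and α_a = ⟨χ_a,φ_q⟩.

**Theorem 2.** *For any data and any strictly positive symmetric probability matrix q,*

$$\Xi(s_q)\le\sum_{a,b}q^*_{ab}\log\frac{q^+_{ab}}{q_{ab}}\le\log\max_{a,b}\frac{q^+_{ab}}{q_{ab}}. \tag{10}$$

*The successive models s₁,s₂,… of Algorithm I satisfy*

$$\sum_{T\ge1}\Xi(s_T)\le2\log m,\qquad \mathcal L_*-\mathcal L(s_T)\le\frac{2\log m}{T}.$$

*Proof.* By (8), $q^*$ is the empirical average of the probability matrices $W^*_{ab}G_{ab}/s_*$. Joint convexity of the relative entropy gives

$$\mathrm{KL}(q^*\|q^+)\le\sum q^*_{ab}\log\frac{W^*_{ab}}{W_{ab}}-\big(\mathcal L_*-\mathcal L(s_q)\big).$$

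The sum on the right equals

$$\mathrm{KL}(q^*\|q)+2\sum q^*_{ab}\log\frac{\langle\chi_a,\phi_q\rangle}{\langle\chi_a,\phi_*\rangle}.$$

By log x ≤ x−1 and (9), the last term is at most $-\|\phi_q-\phi_*\|^2$. This proves (10). Along the iteration, the middle expression in (10) telescopes to at most 2 log m.

Let W⁺ be the weights of the next model. Two applications of Jensen's inequality give

$$\mathcal L(s_{q^+})-\mathcal L(s_q)\ge\sum q^+_{ab}\log\frac{W^+_{ab}}{W_{ab}}\ge-\log s_q[\phi_{q^+}]\ge0 .$$

The likelihood is thus nondecreasing, which yields the last bound. □

The right-hand side of (10) is computable and serves as a stopping criterion. It also controls the Perron amplitude, although no spectral gap is assumed.

### C. Error bounds without mixing

Let x₀ have density ρ₀, and define the initial free energy

$$F_0=\tfrac12\log\int\rho_0^2/\pi .$$

It vanishes for an equilibrium start. Fix a measurable set E, and let $p_E=\mathbb E_K[(1_E(x)+1_E(y))/2]$ be the fraction of time spent in E.

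**Theorem 3.** *There is an absolute constant C with the following property. For every process as in Sec. II, every dictionary, and 0 < η < 1, put*

$$\delta=\frac{D+F_0+\log(K/\eta)}{K}.$$

*With probability at least 1−η, every model ŝ and its Perron amplitude $\hat\phi$ satisfy*

$$\Lambda(\hat s,\hat\phi)\le\Lambda:=C\big(\delta+\epsilon^2+\Xi(\hat s)\big),\qquad\big|\,\|1_E\hat\phi\|-\sqrt{p_E}\,\big|\le\sqrt\Lambda . \tag{11}$$

*On this event, the conclusions of Theorem 1 hold with this Λ.*

*Proof.* See Appendix A. □

The second inequality shows that $\hat\phi^2$ estimates the occupation of the trajectory, which may be far from π.

For a fitted mode $u=\hat r\hat\phi$ with rate γ̂, formula (3) can be evaluated from the model and Λ. In particular, $e(u)\le12\|\hat r\|_\infty\sqrt{\Lambda/\hat\gamma}$. Define the *effective number of transitions* of this mode by

$$N_{\rm eff}=K\hat\gamma/\|\hat r\|_\infty^2 .$$

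For a two-state exchange, this is of the order of the number of crossings. If ε² and Ξ are at most δ, then

$$e(u)\le C'\sqrt{\frac{D+F_0+\log(K/\eta)}{N_{\rm eff}}}. \tag{12}$$

Whenever this is small, the true process has a rate with that relative distance from γ̂.

For the converse direction, let $\phi_E=1_E\phi/\|1_E\phi\|$. Let γ_E be the spectral gap of the dynamics restricted to E. This is the largest constant such that $\gamma_E\min_c\int_E(f-c)^2\pi$ is bounded by the right-hand side of (1) with integration over E×E.

**Corollary 1.** *On the event of Theorem 3, suppose $p_E\ge4\Lambda$. Then every true mode u with rate γ > 0 satisfies, for all M > 0,*

$$e(u)\le32M\sqrt{\frac{\Lambda}{p_E\min(\gamma,\gamma_E)}}+2\big\|(|u|-M\phi_E)_+\big\| .$$

*Proof.* By (11), $c=\|1_E\hat\phi\|\ge\sqrt{p_E}/2$. Apply (1) to $f=\hat\phi/\phi$ and use $1-s[\hat\phi]\le2\Lambda$. This shows that $1_E\hat\phi$ is within $\sqrt{2\Lambda/\gamma_E}$ of the line spanned by φ_E. Both functions are nonnegative, so $\|1_E\hat\phi-c\phi_E\|\le2\sqrt{\Lambda/\gamma_E}$. Now use M/c in (3). □

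A true process concentrated in E is therefore recovered once enough time has been spent in E, however slowly E exchanges with the rest of the state space.

*Remark 1.* The same proof applies to several independent trajectories, with K the total number of transitions and F₀ the sum of their initial free energies. Trajectories started from equilibrium may be arbitrarily short.

### D. Pseudo-counts and the ordered spectrum

Theorem 1 matches rates by value. A fitted model may also contain modes with large e(u), and these could disturb the ordering. Pseudo-counts control them.

For a dictionary of m functions and 0 < ξ ≤ 1/2, let ŝ maximize the concave function

$$(1-\xi)\,\mathbb E_K\log k+\frac{\xi}{m^2}\sum_{a,b}\log W_{ab}-\|k\| \tag{13}$$

of the symmetric weight matrix. Let 0 = γ₁ ≤ γ₂ ≤ … and 0 = γ̂₁ < γ̂₂ ≤ … be the min–max values of I−S and I−Ŝ.

**Theorem 4.** *Suppose δ+ε² ≤ ξ ≤ 1/2. There is an absolute constant C₁ such that, on the event of Theorem 3, ŝ is a model with Λ ≤ C₁ξ and*

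$$\hat\gamma_i\ge\gamma_i/(C_1m)\qquad\text{for all }i. \tag{14}$$

*Suppose in addition that γ₂ > 0, that γₙ₊₁ > 3C₁mγₙ, and that the true modes u₂,…,uₙ satisfy $\sum_i e(u_i)^2<\zeta^2\le1/4$. Then*

$$|\hat\gamma_i-\gamma_i|\le\zeta(\hat\gamma_i+\gamma_i),\qquad i=2,\dots,n.$$

*Proof.* See Appendix B. □

## V. APPLICATIONS

### A. Finite reversible chains

Consider a reversible chain on m states, with indicator functions as the dictionary, so that ε = 0. Let $\bar c_{ab}$ be the symmetrized transition frequencies and $n_a=\sum_b\bar c_{ab}$. The usual symmetrized estimator is

$$s_*(a,b)=\bar c_{ab}/\sqrt{n_an_b},\qquad\phi_*(a)=\sqrt{n_a},$$

with 0/0 = 0. It satisfies (7)–(9) by direct substitution. Appendix A uses strict positivity of the dictionary only through these relations and to define ratios, for which the same convention suffices. Hence (11), (12), and Corollary 1 hold for this estimator, with D ≤ 2m² log(Km) and Ξ = 0. States may remain unvisited, and the relaxation time may exceed K by any factor.

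The order $M/\sqrt{K\gamma}$ in these bounds cannot be improved. Take two states with stationary weights w ≤ 1/2 and 1−w, and with rate γ ≤ 1/4. The nontrivial mode has $M^2=\|u/\phi\|_\infty^2=(1-w)/w$. Change the rate to γ(1+ζ), with ζ ≤ 1, and keep the weights. Bounding each conditional relative entropy by the χ² divergence shows that the stationary path laws have relative entropy at most

$$3Kw\gamma\zeta^2\le3K\gamma\zeta^2/M^2.$$

If $\zeta=M/(3\sqrt{K\gamma})\le1$, Pinsker's inequality puts their total variation distance below 1/2. No estimator can then distinguish the two rates reliably.

### B. Brownian dynamics

Consider

$$dx_t=-\nabla V(x_t)\,dt+\sqrt{2/\beta}\,dW_t,$$

started at a fixed point one lag time before the first recorded frame. Assume that V extends holomorphically to {|Im z| < 1} with polynomial growth. Assume also that, for some c₀, C₀ > 0,

$$\min\big\{V(x),\ \tfrac14|\nabla V(x)|^2-\tfrac12\Delta V(x)\big\}\ge c_0|x|-C_0\qquad\text{on }\mathbb R^d. \tag{15}$$

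The quartic double well of Ref. 3 is an example. No condition is placed on the critical points of V.

**Theorem 5.** *Under these assumptions there are constants c₁, c₂, K₀, depending only on V, d, τ, and the starting point, with the following property. Let β ≥ 1 and K ≥ K₀, and put*

$$\ell=\beta\log K,\qquad R=\ell^2,\qquad\sigma=\ell^{-c_1}.$$

*Use either the full dictionary 𝒢(R,σ), or its subset with covariance σ²I and means in (σ/ℓ)ℤ^d. This subset has at most $\ell^{c_2}$ elements. In both cases one can take ε² ≤ 1/K, and with probability at least 1−1/K the maximum likelihood model satisfies (11) with*

$$\Lambda\le(\beta\log K)^{c_2}/K .$$

*Proof.* See Appendix C. □

Every fitted mode thus has $e(u)^2\le144(\beta\log K)^{c_2}/N_{\rm eff}$. The prefactor is polynomial in β, although the mixing time may be exponential. For the finite dictionary, Theorem 2 shows that one of the first K iterates of Algorithm I attains the same order of accuracy. Theorem 4 applies with $\xi=\ell^{c_2}/K$ whenever this is at most 1/2.

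## VI. CONCLUSIONS

Normalization by the spectral radius makes the estimation of Markov transition models convex, provided that the order is free or the dictionary is fixed, and the endpoint factor is omitted. The dual of this problem identifies the part of configuration space that the simulation has sampled. Within that part, relaxation rates and eigenfunctions can be certified without knowing whether the simulation has equilibrated.

The bounds do not exclude unvisited states. They require reversible Markovian dynamics in the chosen coordinates and a bound on ε, which Theorem 5 supplies for Brownian dynamics. We have not optimized the constants. Two problems remain open:

1. *Many short nonequilibrium trajectories.* Each one adds its initial free energy to (11). Removing this cost requires a treatment of the endpoint factors.
2. *High dimension.* Our complexity bound for the full Gaussian dictionary is exponential in d. A bound in terms of the components actually used would be preferable.

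## APPENDIX A: PROOF OF THEOREM 3

Here C denotes absolute constants. We may assume ε ≤ 1, since otherwise (11) is trivial. For a,b ≥ 0 we have $|a-b|\le h(a,b)+2\sqrt{b\,h(a,b)}$. It follows that ‖s−s′‖ ≤ 3ε and ‖s′‖ ≤ 4. It also follows that

$$(a-b)\theta\le(1+\kappa^{-1})\,h(a,b)+\kappa\,b\,\theta^2\qquad(|\theta|\le1,\ \kappa>0). \tag{A1}$$

**Step 1: a uniform deviation bound.** Put $f_E(x,y)=(1_E(x)+1_E(y))/2$. Let ℱ consist of all functions

$$k=s+k_1-k_2+c_1h(s,k_3)+c_2h(s,k_4)+c_3h(s,s')+c_4sf_E$$

such that k ≥ s/2, where kᵢ ∈ 𝒞, ‖kᵢ‖ ≤ 2, and |cᵢ| ≤ 3.

Divide ℱ into cells by specifying a bracket for each kᵢ/2 and an interval of length 1/K for each cᵢ. There are at most $e^{4D}(CK)^4$ cells. We have

$$|h(s,k)-h(s,k')|\le|k-k'|+2\sqrt{s|k-k'|},$$

so the differences within a cell are dominated by a single kernel of norm at most C/K. Each nonempty cell therefore has a deterministic upper bound $\bar k$ with $\|\bar k\|\le\|k\|+C/K$ for all its members k.

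The path has density $\rho_0(x_0)\phi(x_0)^{-1}\phi(x_K)\prod_ts(x_{t-1},x_t)$. If $\bar S$ is the operator of $\bar k$, then

$$\mathbb E\prod_{t=1}^K\frac{\bar k}{s}(x_{t-1},x_t)\le\langle\rho_0/\phi,\bar S^K\phi\rangle\le e^{F_0}\|\bar k\|^K .$$

By Markov's inequality, a union bound, and log x ≤ x−1, with probability at least 1−η,

$$\mathbb E_K\log(k/s)\le\|k\|-1+C\delta\qquad\text{for all }k\in\mathcal F. \tag{A2}$$

The rest of the proof is deterministic on this event.

**Step 2: one amplitude for all test kernels.** Fix a model ŝ. Let ℱ₀ be the part of ℱ with $k_3=s_*$ and k₄ = ŝ. It is convex. As in Proposition 1, it is compact for convergence in L² and at the observed pairs. For a probability density ρ, put

$$\Phi(k,\rho)=\mathbb E_K\log(k/s)-k[\sqrt\rho]+1 .$$

This function is continuous and concave in k. It is continuous in ρ ∈ L¹, and it is convex in ρ because k ≥ 0 and the geometric mean is concave.

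Sion's theorem [20] states that, for such a function on the product of a compact convex set and a convex set, $\inf_\rho\max_k\Phi=\max_k\inf_\rho\Phi$. The right-hand side is at most Cδ by (A2). Hence there is an amplitude ψ such that

$$\mathbb E_K\log(k/s)\le k[\psi]-1+\delta_1\qquad\text{for all }k\in\mathcal F_0, \tag{A3}$$

where δ₁ = Cδ. Put $\Delta=\|\psi-\phi_*\|$.

**Step 3: the discrepancy at ψ.** Let g be either $s_*$ or ŝ, and put θ = (g−s′)/(g+s′). Then

$$s'\theta=\tfrac12(g-s')-\tfrac12(g+s')\theta^2,\qquad(g+s')\theta^2\ge h(g,s')\ge\tfrac12h(s,g)-h(s,s').$$

Together with (A1) for κ = 1/4, these give

$$s\theta\le\tfrac12(g-s')-\tfrac18h(s,g)+6h(s,s').$$

Consequently

$$k=s+\tfrac14(g-s')-\tfrac1{16}h(s,g)+3h(s,s')$$

satisfies k ≥ s(1+θ/2) ≥ s/2 and belongs to ℱ₀.

By (7), $\mathbb E_K\log k'\le\mathcal L_*+k'[\phi_*]-1$ for every k′ ∈ 𝒞. We apply this to k′ = (g+s′)/2. Using concavity of the logarithm and $g[\phi_*]\le1$, we obtain

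$$\mathbb E_K\log(k/s)\ge\tfrac12\mathbb E_K\log\frac{2g}{g+s'}\ge-\tfrac12\big(\mathcal L_*-\mathcal L(g)\big)-\tfrac14\big(s'[\phi_*]-1\big).$$

Comparison with (A3) yields

$$(1-s[\psi])+\tfrac14(1-g[\psi])+\tfrac1{16}h(s,g)[\psi]\le\tfrac12\big(\mathcal L_*-\mathcal L(g)\big)+\tfrac14\big(s'[\phi_*]-s'[\psi]\big)+3\epsilon^2+\delta_1 .$$

Since ‖s−s′‖ ≤ 3ε, we have $s'[\phi_*]-s'[\psi]\le1-s[\psi]+6\epsilon\Delta$. By (2),

$$\Lambda(g,\psi)\le4\big(\mathcal L_*-\mathcal L(g)\big)+12\epsilon\Delta+24\epsilon^2+8\delta_1 . \tag{A4}$$

**Step 4: ψ is close to $\phi_*$.** Near-invariance alone would not imply this without a spectral gap. We use the likelihood equations instead. Put

$$t(a,b)=\frac{\langle\chi_a,\psi\rangle\langle\chi_b,\psi\rangle}{\langle\chi_a,\phi_*\rangle\langle\chi_b,\phi_*\rangle},\qquad\vartheta=\frac{1-t}{2(1+t)},\qquad\theta=\frac{s_\vartheta}{s_*}.$$

Then |θ| ≤ 1/2, and Jensen's inequality gives $\theta^2\le s_{\vartheta^2}/s_*$. By (A1) with κ = 1,

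$$k=s+s_\vartheta+s_{\vartheta^2}+2h(s,s_*)\ge s(1+\theta)\ge s/2 .$$

This kernel lies in ℱ₀, with $k_1=s_{1+\vartheta+\vartheta^2}$ and $k_2=s_*$. From log(1+θ) ≥ θ−θ² and (8),

$$\mathbb E_K\log(k/s)\ge\int(\vartheta-\vartheta^2)\,dq^*.$$

On the other hand,

$$k[\psi]-1\le\int(\vartheta+\vartheta^2)\,t\,dq^*+2h(s,s_*)[\psi].$$

Thus (A3) gives

$$\int(1-\sqrt t)^2dq^*\le\int\frac{(1-t)^2}{1+t}\,dq^*\le8h(s,s_*)[\psi]+4\delta_1 .$$

The inequality of arithmetic and geometric means and (9) give $\int\sqrt t\,dq^*\le\langle\psi,\phi_*\rangle$. Also $\int t\,dq^*=s_*[\psi]$. Therefore

$$\Delta^2\le2-2\int\sqrt t\,dq^*=\int(1-\sqrt t)^2dq^*+1-s_*[\psi]\le16\Lambda(s_*,\psi)+4\delta_1 . \tag{A5}$$

**Step 5: conclusion.** Combining (A5) with (A4) for $g=s_*$ gives Δ² ≤ C(δ+ε²). Then (A4) for g = ŝ gives Λ(ŝ,ψ) ≤ C(δ+ε²+Ξ(ŝ)). On amplitudes, Λ(ŝ,·) is the quadratic form of an operator between 0 and 2I. Hence

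$$\Lambda(\hat s,\hat\phi)\le2\Lambda(\hat s,\psi)+4\|\hat\phi-\psi\|^2,$$

which proves the first inequality in (11).

For the second, apply (A3) to k = s(1+cf_E) with |c| ≤ 1/2. With ν = ⟨1_Eψ,Sψ⟩, this gives c(p_E−ν) ≤ c²p_E+δ₁. Optimizing over c,

$$|p_E-\nu|\le2\sqrt{p_E\delta_1}+4\delta_1 .$$

Moreover,

$$\big|\nu-\|1_E\psi\|^2\big|\le\|1_E\psi\|\,\|S\psi-\psi\|\le2\|1_E\psi\|\sqrt{\Lambda(s_*,\psi)}.$$

These bounds imply $|\sqrt{p_E}-\|1_E\psi\||\le C\sqrt{\delta+\epsilon^2}$. Replacing ψ by $\hat\phi$ costs at most $\Delta+\sqrt{\Xi(\hat s)}$. □

## APPENDIX B: PROOF OF THEOREM 4

The maximum of (13) is attained at strictly positive weights. Put $\alpha_a=\langle\chi_a,\hat\phi\rangle$ and $q_{ab}=W_{ab}\alpha_a\alpha_b$. Stationarity reads

$$q_{ab}=(1-\xi)\,\mathbb E_K(W_{ab}G_{ab}/\hat s)+\xi/m^2 .$$

Summing over a and b gives ‖ŝ‖ = 1. The vector Wα solves the scaling problem for q, so ŝ = s_q. Since q⁺ ≤ q/(1−ξ), inequality (10) gives Ξ(ŝ) ≤ 2ξ. Hence Λ ≤ Cξ.

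Inequality (14) is trivial for i = 1 and for γ̂ᵢ > 1/2. Otherwise, let u be a unit vector in the span of the first i fitted modes. Write u = Ŝw with w in the same span and ‖w‖ ≤ 2, and put $r_a=\langle\chi_a,w\rangle/\alpha_a$. At every point, $f=u/\hat\phi$ is a convex combination of the numbers r_a.

Since $\hat\phi=\sum_a(n_a/\alpha_a)\chi_a$, Cauchy–Schwarz gives $\sum_an_ar_a^2\le\|w\|^2\le4$. Writing osc r = max r − min r, we obtain

$$\frac{\xi}{2m}(\operatorname{osc}r)^2\le\tfrac12\sum q_{ab}(r_a-r_b)^2=\sum n_ar_a^2-\langle w,\hat Sw\rangle\le4\hat\gamma_i .$$

For the second fitted mode, f has mean zero and unit variance under $\hat\phi^2$, so osc r ≥ 1. Thus γ̂₂ ≥ ξ/(8m). For general u we have min|r_a| ≤ 2, and therefore

$$M^2:=\|f\|_\infty^2\le8+16m\hat\gamma_i/\xi\le80\,m\hat\gamma_i/\xi .$$

Put $g=\hat\phi/\phi$. Then

$$|g(x)f(x)-g(y)f(y)|\le\sqrt{g(x)g(y)}\,|f(x)-f(y)|+M|g(x)-g(y)| .$$

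Apply (1) to both operators and use s ≤ 2ŝ+2h(s,ŝ). This gives

$$\langle u,(I-S)u\rangle\le4\langle u,(I-\hat S)u\rangle+8M^2h(s,\hat s)[\hat\phi]+2M^2(1-s[\hat\phi])\le4\hat\gamma_i+16M^2\Lambda .$$

The right-hand side is at most C₁mγ̂ᵢ, so the min–max principle proves (14).

Under the additional assumptions, Theorem 1 matches γ₂,…,γₙ with n−1 orthonormal fitted modes whose rates lie in (0,3γₙ]. By (14), γ̂ₙ₊₁ > 3γₙ. The matched rates are therefore γ̂₂,…,γ̂ₙ in some order. Condition (4) bounds the logarithm of the ratio of two rates, and sorting both lists preserves such a bound. □

## APPENDIX C: COMPLEXITY AND GAUSSIAN APPROXIMATION

**Proof of Lemma 1.** For a finite dictionary, normalize ‖χ_a‖ = 1. Testing the operator against χ_a and χ_b shows that W_ab ≤ ‖k‖ ≤ 1. Rounding the weights down and up on a grid of mesh (Km)⁻² gives the required brackets.

For Gaussians, rescale so that σ = 1, and put L = log(KR). Constants now depend on d. Testing against the normalized indicator of [−2R,2R]^d shows that ‖k‖ ≤ 1 forces the mass of W to be at most CR^d. All these kernels are therefore bounded by

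$$CR^d\exp\big(-\operatorname{dist}(z,[-R,R]^{2d})^2/2R^2\big),\qquad z=(x,y).$$

Outside a cube of side CR√L, this envelope has L² norm below K⁻²/2.

Divide that cube into O(R^{2d}) subcubes of side √L. Each k is entire and satisfies $|k(z)|\le CR^de^{|\operatorname{Im}z|^2/2}$. It is thus bounded by $e^{CL}$ on the polydisc of radius √L about the center of each subcube. By Cauchy's estimates, a Taylor polynomial of degree O(L) approximates k on the subcube to any prescribed inverse power of KR. This polynomial has O(L^{2d}) coefficients, and it suffices to specify each with O(L) bits. Together with the envelope, these approximations give $\exp(CR^{2d}L^{2d+1})$ brackets. □

**Proof of Theorem 5.** Constants may depend on V, d, τ, and the starting point x_in. Call a quantity *negligible* if it is $O(\ell^Ce^{-c\ell^2})$. Such a quantity is o(1/K), uniformly in β ≥ 1.

Put U = β|∇V|²/4 − ΔV/2. The Feynman–Kac formula gives

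$$s(x,y)=\mathcal N\big(y\,|\,x,\tfrac{2\tau}{\beta}I\big)\ \mathbb E\exp\Big(-\tau\int_0^1U\big((1-t)x+ty+b_t\big)\,dt\Big),$$

where b is a Brownian bridge with variance parameter 2τ/β. By (15) and the Gaussian tail of sup|b|,

$$s(x,y)\le C\beta^{d/2}e^{-c(|x|+|y|)}. \tag{C1}$$

In particular, s is square integrable. Also, (15) gives $\pi(x_{\rm in})\ge e^{-C\beta}$, so

$$F_0=\log\frac{\|s(x_{\rm in},\cdot)\|}{\phi(x_{\rm in})}\le C\beta .$$

Define F by the same formula as s, with the expectation restricted to sup|b| ≤ R. Then F is symmetric, 0 ≤ F ≤ s, and s−F is negligible in L².

For z ∈ [−R,R]^{2d}, a complex displacement z′ with |z′| ≤ 1/4 changes the exponents in this formula by at most $\ell^C|z'|$. This follows from the polynomial growth of V and Cauchy's estimates. Hence, for $\varrho=\ell^{-C'}$ with C′ large enough, F is holomorphic near z and

$$|F(z+z')-F(z)|\le F(z)/2\qquad\text{for }|z'|\le2\varrho. \tag{C2}$$

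Set σ = ϱ/ℓ. Let Z and Z′ be independent Gaussian vectors with law 𝒩(0,2σ²I_{2d}). Define

$$w(z)=\mathbb E\big[F(z+iZ');\ |Z'|\le\varrho\big]$$

on [−R+1,R−1]^{2d}, and put w = 0 elsewhere. The function w is symmetric. It is real because Z′ and −Z′ have the same law, and (C2) gives 0 ≤ w ≤ 2F.

The law of Z+iZ′ is invariant under multiplication by complex phases. By the mean value property, the conditional mean of F(z+Z+iZ′), given |Z+iZ′| ≤ ϱ, equals F(z). The complementary event has negligible probability. Using (C2) again, on [−R+2,R−2]^{2d} we obtain

$$\mathbb E\big[w(z+Z);\ |Z|\le\varrho\big]=F(z)\,(1+\text{negligible}).$$

The contribution of |Z| > ϱ is negligible in L² by Minkowski's inequality. The contribution from outside the cube is negligible by (C1). Thus the nonnegative Gaussian mixture $w*\mathcal N(0,2\sigma^2I)$ differs negligibly from s in L².

It remains to move the means to the lattice. In the identity

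$$\mathcal N(z\,|\,a,2\sigma^2I)=\int\mathcal N(z\,|\,\mu,\sigma^2I)\,\mathcal N(\mu\,|\,a,\sigma^2I)\,d\mu ,$$

the integrand is Gaussian in μ with covariance σ²I/2. By Poisson summation, its Riemann sum on (σ/ℓ)ℤ^{2d} has relative error $O(e^{-\pi^2\ell^2})$, uniformly in z and a. After integration against w(a), the nodes outside [−R,R]^{2d} carry negligible total weight. Each component has L² norm at most $\ell^C$, so these nodes may be dropped.

The result is a kernel s′ in the cone of the lattice dictionary with $\|s-s'\|_{L^2}\le1/K$ for K ≥ K₀. By (5), ε² ≤ 1/K for both dictionaries. Lemma 1 gives $D\le\ell^C$, and Theorem 3 with η = 1/K completes the proof. □

## REFERENCES

[1] J.-H. Prinz, H. Wu, M. Sarich, B. Keller, M. Senne, M. Held, J. D. Chodera, C. Schütte, and F. Noé, J. Chem. Phys. **134**, 174105 (2011).

[2] F. Noé and F. Nüske, Multiscale Model. Simul. **11**, 635 (2013).

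[3] H. Wu and F. Noé, "Gaussian Markov transition models of molecular kinetics," J. Chem. Phys. **142**, 084104 (2015).

[4] D. Hsu, A. Kontorovich, D. A. Levin, Y. Peres, and C. Szepesvári, "Mixing time estimation in reversible Markov chains from a single sample path," arXiv:1708.07367.

[5] D. A. Levin and Y. Peres, "Estimating the spectral gap of a reversible Markov chain from a short trajectory," arXiv:1612.05330.

[6] M. Löffler and A. Picard, "Spectral thresholding for the estimation of Markov chain transition operators," arXiv:1808.08153.

[7] V. Kostic, K. Lounici, P. Novelli, and M. Pontil, "Sharp spectral rates for Koopman operator learning," arXiv:2302.02004.

[8] M. Sart, Ann. Inst. Henri Poincaré Probab. Stat. **50**, 1028 (2014).

[9] "Mixing-agnostic estimation of Markov chains," arXiv:2612.27428.

[10] B. Trendelkamp-Schroer, H. Wu, F. Paul, and F. Noé, J. Chem. Phys. **143**, 174101 (2015).

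[11] J. Kiefer and J. Wolfowitz, Ann. Math. Stat. **27**, 887 (1956); B. G. Lindsay, Ann. Stat. **11**, 86 (1983).

[12] I. Csiszár and G. Tusnády, Stat. Decisions, Suppl. **1**, 205 (1984).

[13] S. van de Geer, Ann. Stat. **21**, 14 (1993); V. Patilea, Ann. Stat. **29**, 94 (2001); Y. Baraud and L. Birgé, Ann. Stat. **46**, 3767 (2018).

[14] S. Ghosal and A. W. van der Vaart, Ann. Stat. **29**, 1233 (2001).

[15] M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. **28**, 1 (1975).

[16] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," in *Proceedings of FOCS* (2024).

[17] D. Kazakos, IEEE Trans. Inf. Theory **24**, 747 (1978); C. Daskalakis, N. Dikkala, and N. Gravin, "Testing symmetric Markov chains from a single trajectory," in *Proceedings of COLT* (2018).

[18] R. Sinkhorn, Ann. Math. Stat. **35**, 876 (1964).

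[19] G. Mena, A. Nejatbakhsh, E. Varol, and J. Niles-Weed, "Sinkhorn EM: An expectation-maximization algorithm based on entropic optimal transport," arXiv:2006.16548.

[20] M. Sion, Pacific J. Math. **8**, 171 (1958).
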